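# Competitive Event-triggered Control for Signal Temporal Logic Tasks with Convex Invariance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered control under signal temporal logic (STL) tasks is studied for fully actuated systems with known input matrix, unknown drift, and bounded noise. The tasks conjoin always-formulas over bounded convex sets with nested eventually-formulas. Suppose that robustness above $r$ is attainable by some continuous signal, and that a bounded input, chosen with knowledge of the drift and of all future noise, attains robustness $r$ with $K$ updates on $[0,T]$. We construct a causal controller that attains robustness $r-\varepsilon$ with $O(K\log(1/\varepsilon)+(1+T)\varepsilon^{-1/2}\log^3(1/\varepsilon))$ updates. Its inter-event times are uniformly positive. Its input is bounded, although the bound grows as $\varepsilon\to0$. For deterministic controllers, the factor $\log(1/\varepsilon)$ and the power $\varepsilon^{-1/2}$ are unavoidable, and the guarantee can fail without convexity. The results concern communication, not computational cost.

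## I. Introduction

Signal temporal logic (STL) [2] describes tasks with deadlines, and its robust semantics [3], [4] measure how well a trajectory meets them. Prescribed performance control enforces a fragment of STL without a model of the drift [6], but it updates the input continuously. Event-triggered control [5] transmits only when a condition on the state is violated. Lindemann, Maity, Baras, and Dimarogonas [1] combined the two. Their main theorem shows that an event-triggered law satisfies an always- or eventually-formula with smooth concave robustness. The saving in communication is quantified by simulation only.

Triggered controllers for temporal logic tasks also appear in [7], [8]. Spatiotemporal tubes [9] handle general formulas and unknown sign-definite input matrices with continuous feedback. For tracking a given reference, there are sampled-data funnel controllers [10] and event-triggered ones with uniformly positive inter-event times [11]. To our knowledge, none of these works compares the number of updates with the least number needed under the noise that actually occurs. The closest result of that kind is due to Yi and Zhang [12], who report an observed signal to a receiver with logarithmic competitive ratio. Their problem has no plant. In ours, the best input may steer the state through a distant region where the drift has never been observed, and moving there costs updates.

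The main contribution is a controller that competes with every bounded piecewise constant input meeting the task, wherever that input steers the state. It loses $\varepsilon$ in robustness, a logarithmic factor in updates, and an additive term of order $\varepsilon^{-1/2}$ up to logarithms. It covers the systems and tasks of [1, Theorem 1], as well as nonsmooth predicates, overlapping time windows, and nonconvex targets. For arbitrary formulas, the same bound holds against inputs that keep the state in a given convex tube. Locally, we cut volumes at centroids, a classical idea used in [12] and in convex body chasing [13]. Globally, we derandomize an algorithm of Coester and Lee [17] with a Lipschitz choice of centerpoints, which we derive from a theorem of Fefferman and Shvartsman [16].

Section II collects preliminaries and Section III defines the problem. Section IV states and proves the main result. Section V gives examples and lower bounds, and Section VI concludes.

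## II. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean and the induced norm, and $B_R$ for the closed ball of radius $R$ about the origin. The distance to the empty set is $\infty$. The letter $\kappa$ denotes positive constants that depend only on $n$ and may change from line to line. Consider
$$\dot x=f(x)+g(x)u+w(t),\qquad x(0)=x_0\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The functions $f$ and $g$ are locally Lipschitz, $g(x)g(x)^T$ is positive definite for all $x$, and $w$ is piecewise continuous with $|w|\le\bar w$.

The controller knows $g$, but not $f$, $w$, or $\bar w$. Put $g^+:=g^T(gg^T)^{-1}$.

### A. Signal Temporal Logic (STL)

Each predicate $\mu$ has a locally Lipschitz function $h:\mathbb R^n\to\mathbb R$. Robustness is defined by $\rho^\top=\infty$, $\rho^\mu(x,t)=h(x(t))$, $\rho^{\neg\phi}=-\rho^\phi$, $\rho^{\phi_1\wedge\phi_2}=\min(\rho^{\phi_1},\rho^{\phi_2})$, and
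$$\rho^{\phi_1\mathcal U_{[a,b]}\phi_2}(x,t)=\sup_{t'\in[t+a,t+b]}\min\Big(\rho^{\phi_2}(x,t'),\inf_{t''\in[t,t']}\rho^{\phi_1}(x,t'')\Big),$$
where $b=\infty$ is allowed. Disjunction, eventually ($F_{[a,b]}$), and always ($G_{[a,b]}$) correspond to maximum, supremum, and infimum. A signal satisfies $\phi$ if $\rho^\phi(x,0)>0$ [4].

Suppose that $x$ and $x'$ stay in a set on which all predicate functions are $L_h$-Lipschitz. Induction on $\phi$ gives
$$\rho^\phi(x,0)\ge\rho^\phi(x',0)-L_h\sup_t|x(t)-x'(t)|. \tag{2}$$

### B. Event-Triggered Control

An event-triggered law is a deterministic causal rule. From the state history, it selects triggering instances $0=t_0<t_1<\cdots$ without finite accumulation point, and a constant input on each $[t_i,t_{i+1})$. Let $N(T)$ be the number of triggering instances in $[0,T]$.

### C. Convex Geometry and Metrical Task Systems

We use four published results.

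**Fact 1** (Grünbaum [14]). A closed convex subset of a convex body $Q$ that misses the centroid of $Q$ has volume at most $(1-1/e)\operatorname{vol}Q$.

**Fact 2** (Rado [15]). Every finitely supported probability measure on $\mathbb R^d$ has a *centerpoint*: a point such that each closed halfspace containing it has mass at least $1/(d+1)$.

**Fact 3** ([16, Theorem 1.1]). Let $D$ map a metric space to nonempty compact convex subsets of $\mathbb R^n$. If each restriction of $D$ to at most $2^n$ points has a $\lambda$-Lipschitz selection, then $D$ has a $\kappa\lambda$-Lipschitz selection.

In a metrical task system on a finite metric space $Z$, nonnegative cost functions on $Z$ arrive one at a time. After seeing each one, an algorithm moves, pays the distance moved, and pays the cost at its new state. Let $\mathsf M$ and $\mathsf S$ be the expected totals of these two payments. Let $\mathsf{OPT}$ be the least total payment in hindsight.

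**Fact 4** ([17, Corollary 1.4]). If $|Z|\ge2$, there are a randomized algorithm, a finite $\beta$, and $\lambda\in(0,1]$ with $1/\lambda=O(\ln^2|Z|)$ such that $\mathsf S\le\mathsf{OPT}+\beta$ and $\mathsf M\le\mathsf{OPT}/\lambda+\beta$ for every cost sequence.

## III. Problem Definition

We consider the fragment
$$\varphi::=\top\mid\mu\mid\neg\mu\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2\mid F_{[a,b]}\varphi,\qquad \phi::=\varphi\wedge\bigwedge_kG_{[a_k,b_k]}\psi_k, \tag{3}$$
with finitely many, possibly zero, non-temporal formulas $\psi_k$.

A *tube* is a family of nonempty compact convex sets $C(t)\subset B_R$, $t\ge0$, with $R\ge1$ and $x_0\in C(0)$, that is $\nu$-Lipschitz in the Hausdorff distance. Fix a robustness level $r>0$. A tube *enforces* $\phi$ if every continuous signal in it has $\rho^\phi(x,0)\ge r$.

**Assumption 2.** One of the following holds.

- **(A)** The formula $\phi$ is of the form (3), the sets $S_k:=\{x:\rho^{\psi_k}(x)\ge r\}$ are convex and bounded, and some continuous signal $\bar x$ with $\bar x(0)=x_0$ has $\rho^\phi(\bar x,0)>r$.
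- **(B)** The formula $\phi$ is arbitrary, and a tube that enforces it is given.

The signal $\bar x$ need not solve (1). The tasks of [1, Theorem 1] fall under (A): regard their concave robustness function as one predicate, and let $\bar x$ move along a segment to a maximizer. We do not impose the auxiliary upper limit on robustness used in [1]. In (B), any bounded Lipschitz signal from $x_0$ with robustness at least $r$ is itself a tube.

A *benchmark* is a piecewise constant input with $|u^*|\le U$ whose solution $x^*$ of (1) satisfies $\rho^\phi(x^*,0)\ge r$ in case (A), or stays in the tube in case (B). It may depend on $f$ and on the entire signal $w$. Let $K(T,U)$ be the least number of constant pieces that a benchmark has on $[0,T]$, with $K=\infty$ if there is no benchmark.

**Problem 1.** Given $\varepsilon>0$, design an event-triggered law that ensures $\rho^\phi(x,0)\ge r-\varepsilon$, and bound $N(T)$ in terms of $K(T,U)$ for every $f$ and $w$.

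## IV. Control Synthesis

We begin with the result.

**Theorem 1 (Main Result).** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le1/2$. There is an event-triggered law, depending only on $g$, $\varepsilon$, and the data in Assumption 2, with the following properties.*

1. *The solution exists for all $t\ge0$ and $\rho^\phi(x,0)\ge r-\varepsilon$. In particular, $\phi$ is satisfied if $\varepsilon<r$.*
2. *The state and the input are bounded, and the inter-event times have a positive lower bound, uniformly over all $w$ with $|w|\le\bar w$.*
3. *For all $T,U>0$,*
$$N(T)\le\kappa\,K(T,U)\ln\frac c\varepsilon+\frac{c\,(1+T)}{\sqrt\varepsilon}\ln^3\frac c\varepsilon. \tag{4}$$

*Here $\kappa$ depends only on $n$. The constant $c$ depends on $U$, $\bar w$, $g$, the data in Assumption 2, and a bound and a Lipschitz constant of $f$ on a ball determined by these data.*

The proof has four steps. Lemma 1 moves the state along a segment without a bound on the disturbance. Lemmas 2 and 3 analyze a local controller that works near a point called its anchor. Lemmas 4 and 5 choose the anchors. Theorem 2 combines these parts for a tube, and Theorem 1 follows from it.

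Fix a tube. Choose $\Lambda\ge1$ with $|g(x)g^+(x')-I_n|\le\Lambda|x-x'|$ on $B_{R+1}$, and $\delta,s>0$ with
$$12\delta\le s,\qquad6\Lambda s^2\le\delta. \tag{5}$$
Then $6\Lambda s\le1/12$ and $s\le1/72$.

For the analysis only, let $V\ge1$ bound $|f|+\bar w$ on $B_{R+1}$, let $L$ be a Lipschitz constant of $f$ there, and put $\ell:=\ln((R+V+\nu)/\delta)$. The event generator computes
$$z(t):=x(t)-\int_0^tg(x)u\,dt'.$$
Thus $\dot z=f(x)+w$, and $|\dot z|\le V$ while $x\in B_{R+1}$.

**Transfers.** The controller keeps a counter $j$, which starts at $1$ and is never reset. A *transfer* from $x(t')$ to $y$ with time budget $H\in(0,\delta]$ divides the segment $\Sigma:=[x(t'),y]$ into $q:=1+\lfloor|y-x(t')|/s\rfloor$ equal parts. Their far endpoints are the waypoints, which are treated in order. An *attempt* at a waypoint $y'$ triggers at the current time $t_i$ and applies
$$u=g^+(x(t_i))\frac{y'-x(t_i)}{\tau},\qquad\tau:=\frac{4^{-j}H}q. \tag{6}$$
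It *fails* at the first $t<t_i+\tau$ at which $|z(t)-z(t_i)|$ reaches the threshold $2^{-j}\delta/q$. Then $j$ is increased by one and $y'$ is attempted again. Otherwise the attempt succeeds at $t_i+\tau$.

**Lemma 1.** *Suppose that all transfer segments lie in $B_{R+1/2}$. Each transfer lasts at most $H$ and ends within $2\delta$ of $y$. During it, $\operatorname{dist}(x,\Sigma)\le2\delta$ and $|z-z(t')|\le\delta$. Each attempt starts within $2s$ of its waypoint and lasts at least $H/(4V^2q)$. All transfers together have at most $\log_2V$ failures.*

*Proof.* Attempts at one waypoint use distinct values of $j$. Hence the durations in one transfer sum to at most $H$, and the thresholds sum to at most $\delta$.

Consider an attempt with $|y'-x(t_i)|\le2s$, and put $\lambda:=(t-t_i)/\tau$. As long as $|x-x(t_i)|\le3s$, the state is in $B_{R+1}$ and
$$x(t)=(1-\lambda)x(t_i)+\lambda y'+z(t)-z(t_i)+e(t),\qquad|e(t)|\le6\Lambda s^2\lambda\le\lambda\delta.$$
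This gives $|x-x(t_i)|\le2s+2\delta<3s$, so the estimate holds throughout the attempt. A success ends within $2\delta$ of $y'$. Moreover, for every convex $S\ni y'$,
$$\operatorname{dist}(x(t),S)\le\max\{\operatorname{dist}(x(t_i),S),\delta\}+2^{-j}\delta/q.$$
With $S=\{y'\}$, induction shows that each attempt starts within $s+3\delta\le2s$ of its waypoint. With $S=\Sigma$, we obtain $\operatorname{dist}(x,\Sigma)\le2\delta$.

A failure requires $2^{-j}\delta\le V4^{-j}H$, and hence $2^j\le V$. This bounds the number of failures and shows that $2^j\le2V$ always. An attempt therefore lasts at least $\min\{4^{-j}H/q,\,2^{-j}\delta/(qV)\}\ge H/(4V^2q)$. ∎

**Rounds.** A *round* has an anchor $p\in\mathbb R^n$ and starts at a time $t'$ with $\operatorname{dist}(x(t'),C(t'))\le9\delta$. Define
$$d(y,t):=\max\{\operatorname{dist}(y,C(t)),\ |y-p|-2s\}.$$
This function is convex and $1$-Lipschitz in $y$, and $\nu$-Lipschitz in $t$. To *hold* an input means to trigger and apply it until $d(x(t),t)$ first equals $9\delta$, or forever if this does not happen. The round runs as follows.

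**R1.** If $\operatorname{dist}(p,C(t'))>s$, the round is *void*. It ends at once, without triggering, and reports the set $C(t')$.

**R2.** Otherwise, transfer to the point of $C(t')$ nearest to $p$, with $H=\delta/(1+\nu)$. Call the arrival time $\sigma_0$. Hold $u=0$, and call the end of this hold $\sigma_1$. For $\theta=(\xi,v)\in\mathbb R^{2n}$, define the prediction
$$y_\theta(t):=\xi+M(t)v+z(t)-z(\sigma_0),\qquad M(t):=\int_{\sigma_0}^tg(x(\sigma))\,g^+(x(\sigma_0))\,d\sigma.$$

**R3.** At time $\sigma_l$, $l\ge1$, let $A^l$ be the set of all $\xi$ for which some $\theta=(\xi,v)$ satisfies
$$\operatorname{dist}(y_\theta(\sigma_i),C(\sigma_i))\le3\delta,\qquad|y_\theta(\sigma_i)-\xi|\le s\qquad(0\le i\le l). \tag{7}$$
If no point of $A^l$ is within distance $s$ of $p$, the round ends and reports $A^l$.

**R4.** Otherwise, let $\theta_l=(\xi_l,v_l)$ be the centroid of
$$Q_l:=\{\theta:\ d(y_\theta(\sigma_i),\sigma_i)\le4\delta\ \text{ for }0\le i\le l\}.$$
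Transfer to $y_{\theta_l}(\sigma_l)$ with $H=\delta/(1+\nu+2|v_l|)$. Hold $u=g^+(x(\sigma_0))v_l$, call the end of this hold $\sigma_{l+1}$, and return to R3.

Predictions are affine in $\theta$. Hence $Q_l$ and every report are convex. A report has no point within distance $s$ of the anchor.

**Lemma 2.** *A non-void round is well defined and has the following properties.*

1. *Throughout, $\operatorname{dist}(x(t),C(t))\le12\delta$. If the round ends, this distance is then at most $9\delta$.*
2. *From time $\sigma_0$ on,*
$$|x-p|\le3s,\qquad|\dot M-I_n|\le6\Lambda s\le1/2. \tag{8}$$
3. *Input norms are bounded above, and inter-event times are bounded below, by positive constants depending only on $\delta,s,R,\nu,V,g$.*
4. *Apart from the transfer in R2 and failed attempts, the round has at most $\kappa(\ell+t-t')$ triggerings up to time $t$.*

*Proof.* We argue inductively over the steps. Both ends of the segment in R2 are within $9\delta$ of $C(t')$. By convexity and Lemma 1, the state stays within $9\delta+2\delta+\nu H\le12\delta$ of the tube, and $d(x(\sigma_0),\sigma_0)\le3\delta$.

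In R4, the function $d(\cdot,\sigma_l)$ equals $9\delta$ at the start of the segment and is at most $4\delta$ at its end. Hence $d(x,t)\le12\delta$ during the transfer and $d(x,t)\le7\delta$ on arrival. During holds, $d(x,t)\le9\delta$. All segments lie in $B_{R+9\delta}$, so Lemma 1 applies. Together with (5), this proves the first two claims.

The first hold lasts $\sigma_1-\sigma_0\ge6\delta/(V+\nu)$. Each $(\xi,v)\in Q_1$ has $|\xi-p|\le3s$ and $|M(\sigma_1)v|\le6s+V(\sigma_1-\sigma_0)$. By (8),
$$|v|\le\frac{12s}{\sigma_1-\sigma_0}+2V\le\bar v:=\frac{V+\nu}\delta.$$
If R4 is executed at $\sigma_l$, some $\theta^\circ=(\xi^\circ,v^\circ)$ satisfies (7) with $|\xi^\circ-p|\le s$. Then $d(y_{\theta^\circ}(\sigma_i),\sigma_i)\le3\delta$ for all $i\le l$. Using (8) again,
$$Q_l\supset\Big\{(\xi,v):|\xi-\xi^\circ|\le\frac\delta2,\ |v-v^\circ|\le\frac{\delta}{3(\sigma_l-\sigma_0)}\Big\}. \tag{9}$$
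So $Q_l\subset Q_1$ is a convex body, and its centroid exists.

Every hold lasts at least $2\delta/(V+\nu+2\bar v)$. Every transfer has $H\ge\delta/(1+\nu+2\bar v)$ and $q\le1+(2R+1)/s$. Lemma 1, (6), and $|v_l|\le\bar v$ now give the third claim.

During the transfer in R4, $y_{\theta_l}$ moves by at most $2|v_l|H+\delta\le2\delta$. Thus $|x-y_{\theta_l}|\le4\delta$ on arrival. During the following hold, $\dot x=\dot y_{\theta_l}$. Therefore $d(y_{\theta_l}(\sigma_{l+1}),\sigma_{l+1})\ge5\delta$, and $\theta_l\notin Q_{l+1}$. By Fact 1 and (9), whenever R4 is executed at $\sigma_l$,
$$(1-1/e)^{-(l-1)}\le\frac{\operatorname{vol}Q_1}{\operatorname{vol}Q_l}\le\Big(\frac{18s\bar v(\sigma_l-\sigma_0)}{\delta^2}\Big)^n.$$
Hence $l\le1+3n(3\ell+\sigma_l-\sigma_0)$. Each execution of R4 has a segment of length at most $6s$, so it has at most seven successful attempts and one hold. This proves the fourth claim. ∎

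We next show that a report usually contains the position of the benchmark, even if that position is far from the anchor. Only the following properties of a benchmark are needed.

**Definition 1.** Let $\tau_0:=\delta/(6s(L+\Lambda V))$. An *$(E,P)$-certificate* on $[0,T]$ consists of a possibly discontinuous path $\eta(t)\in C(t)$ of total variation at most $P$, and a partition of $[0,T]$ into at most $E$ intervals, called *cells*. Each cell $\mathcal I$ has length at most $\tau_0$ and a vector $v_{\mathcal I}$ such that, for all $\sigma\le t$ in $\mathcal I$,
$$|\eta(t)-\eta(\sigma)|\le\frac s2,\qquad\Big|\eta(t)-\eta(\sigma)-\int_\sigma^t(v_{\mathcal I}+w)\Big|\le\delta. \tag{10}$$

**Lemma 3.** *If a round begins and ends in the same cell, its report contains $\eta(\sigma_0)$. Here $\sigma_0:=t'$ for a void round.*

*Proof.* The void case is immediate. Otherwise put $v:=v_{\mathcal I}-f(x(\sigma_0))$ and $\theta:=(\eta(\sigma_0),v)$. For $t\ge\sigma_0$ in the round, (10) gives $|v|(t-\sigma_0)\le s+V\tau_0$. Also,
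$$y_\theta(t)=\eta(\sigma_0)+\int_{\sigma_0}^t(v_{\mathcal I}+w)+\int_{\sigma_0}^t\big[(\dot M-I_n)v+f(x)-f(x(\sigma_0))\big].$$
By (5), (8), and (10),
$$|y_\theta(t)-\eta(t)|\le\delta+6\Lambda s(s+V\tau_0)+6Ls\tau_0\le3\delta.$$
Since $\eta(t)\in C(t)$ and $s/2+3\delta\le s$, this $\theta$ satisfies (7). ∎

**Anchors.** The anchors must follow the reports without moving much, although some reports miss the benchmark. Let $W_1$ be the Wasserstein distance, that is, the least expected distance over all couplings. Put $\alpha:=1/(n2^n+1)$.

**Lemma 4.** *There is a map $\pi\mapsto p(\pi)\in\mathbb R^n$ on the finitely supported probability measures on $\mathbb R^n$ that is $\kappa$-Lipschitz for $W_1$, such that every closed halfspace containing $p(\pi)$ has $\pi$-mass at least $\alpha$.*

*Proof.* Let $D(\pi)$ be the set of points with this halfspace property. By separation, it is the intersection of the convex hulls of all subsets of the support with mass above $1-\alpha$. It is therefore compact and convex, and it is nonempty by Fact 2.

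Take $\pi_1,\dots,\pi_q$ with $q\le2^n$, and a minimum spanning tree on them for $W_1$. Each edge on the tree path from $\pi_i$ to $\pi_k$ has length at most $W_1(\pi_i,\pi_k)$. Gluing optimal couplings along the tree gives random vectors $X_i\sim\pi_i$ with
$$\mathbb E|X_i-X_k|\le2^nW_1(\pi_i,\pi_k).$$
Let $(p_1,\dots,p_q)$ be a centerpoint of their joint law in $\mathbb R^{nq}$. Halfspaces that involve only the $i$th block show that $p_i\in D(\pi_i)$.

If $p_i\ne p_k$, let $e$ be the unit vector along $p_i-p_k$. The condition $e^T(X_i-X_k)\ge|p_i-p_k|$ defines a halfspace containing the centerpoint, so it has probability at least $\alpha$. Hence $\alpha|p_i-p_k|\le2^nW_1(\pi_i,\pi_k)$. Fact 3 now gives the selection. ∎

**Lemma 5.** *There is a deterministic rule that chooses $p_k$ from $A_1,\dots,A_{k-1}$ with the following property. Suppose that each $A_k$, $k\le\bar k$, is convex and has no point within distance $s$ of $p_k$. Let $\eta_1,\dots,\eta_{\bar k}\in B_R$ satisfy $\sum_{k<\bar k}|\eta_{k+1}-\eta_k|\le P$, with $\eta_k\notin A_k$ for at most $E$ indices. Then*
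$$\bar k+\frac1s\sum_{k\le\bar k}|p_{k+1}-p_k|\le\kappa\Big(E+\frac{R+P}s\ln^2\frac{2R}s\Big). \tag{11}$$

*Proof.* Rescale so that $s=1$. Let $Z$ be a maximal $1/8$-separated subset of $B_R$, so that $|Z|\le(17R)^n$. Take the algorithm of Fact 4 on $Z$, with $1/\lambda\le\kappa\ln^2(2R)$.

We first control its additive constant. The quantity $\mathsf S+\lambda\mathsf M-2\,\mathsf{OPT}$ is bounded above over finite cost sequences. Choose a sequence on which it is within $1$ of its supremum, and feed it to the algorithm in advance. Any continuation raises this quantity by at most $1$. If some path with a free starting point pays $Y$ on the continuation, then $\mathsf{OPT}$ rises by at most $Y+2R$. Counting only the continuation from now on, we have
$$\mathsf S+\lambda\mathsf M\le2Y+4R+1. \tag{12}$$

Let $\pi_k$ be the law of the algorithm's state before step $k$, and put $p_k:=p(\pi_k)$. At step $k$, charge $\lambda$ at the points of $Z$ farther than $1/2$ from $A_k$, and $0$ elsewhere. These costs do not depend on the algorithm's random choices, so (12) applies.

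By separation, some closed halfspace containing $p_k$ has distance at least $1$ from $A_k$. With probability at least $\alpha$, the state lies in it before step $k$. It then either moves at least $1/2$ or pays $\lambda$. Together with Lemma 4, this gives
$$\alpha\bar k\le2\mathsf M+\mathsf S/\lambda,\qquad\sum_{k\le\bar k}|p_{k+1}-p_k|\le\kappa\sum_{k\le\bar k}W_1(\pi_k,\pi_{k+1})\le\kappa\mathsf M. \tag{13}$$

To bound $Y$, start in $Z$ within $1/8$ of $\eta_1$. Whenever the current point is farther than $1/2$ from $\eta_k$, move to a point of $Z$ within $1/8$ of $\eta_k$. Consecutive placements at indices $k'<k$ have $|\eta_k-\eta_{k'}|>3/8$, so the move has length at most $2|\eta_k-\eta_{k'}|$. This path is charged only when $\eta_k\notin A_k$. Thus $Y\le\lambda E+2P$, and (12) and (13) give (11). ∎

The controller runs rounds one after another. It passes each report to the rule of Lemma 5, which returns the next anchor.

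**Theorem 2.** *Under Assumption 1 and (5), this controller keeps $\operatorname{dist}(x(t),C(t))\le12\delta$ for all $t\ge0$ and has property 2 of Theorem 1. For every $(E,P)$-certificate on $[0,T]$,*
$$N(T)\le\kappa\Big(E\ell+\frac{R+P}s\,\ell^3+T\Big). \tag{14}$$

*Proof.* Only finitely many void rounds can follow one another at a time $t'$. Indeed, apply (11) with all $\eta_k$ equal to one point of $C(t')$. Only the earlier reports can miss this point, so $\bar k$ is bounded. By Lemma 2, each round supplies the initial condition for the next, and inter-event times are uniformly positive. The solution is therefore global and has the stated bounds.

Let $\bar k$ rounds be completed by time $T$, and let $\eta_k$ be the value of $\eta$ at the time $\sigma_0$ of round $k$. Fewer than $E$ of these rounds begin and end in different cells. By Lemma 3, the estimate (11) applies.

All triggerings in $[0,T]$ belong to the first $\bar k+1$ rounds. By (8), the transfer in R2 of round $k$ has at most $5+|p_k-p_{k'}|/s$ waypoints, where $k'$ is the preceding non-void round. The first transfer has at most $1+2R/s$ waypoints. There are at most $2\ell$ failures in total. By Lemma 2, the remaining triggerings number at most $\kappa((\bar k+1)\ell+T)$. Summing, and using (11) with $\ln(2R/s)\le\ell$, proves (14). ∎

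*Proof of Theorem 1.* We first prepare case (A). There is a finite set of times such that every signal agreeing with $\bar x$ at these times has $\rho^\varphi>r$ at time $0$. This follows by induction on $\varphi$, for all evaluation times: keep both conjuncts, one disjunct with robustness above $r$, and one time with robustness above $r$ for each $F$. Add $0$ and all finite $a_k,b_k$ to obtain a set $\mathcal T$ of *checkpoints*. Let $\Delta$ be their least spacing, with $\Delta=\infty$ if there is only one. Choose $R\ge1$ such that $B_R$ contains all $S_k$ and $\bar x(\mathcal T)$. In case (B), take $R$ from the tube and put $\Delta:=\infty$.

Let $L_h\ge1$ be a Lipschitz constant of the predicate functions on $B_{R+1}$. The choice
$$\delta:=\varepsilon\min\Big\{\frac1{12L_h},\frac1{864\Lambda},\Delta\Big\},\qquad s:=\sqrt{\frac\delta{6\Lambda}}$$
satisfies (5).

*The tube in case (A).* For each component $J$ of $[0,\infty)\setminus\mathcal T$, put
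$$C_J:=B_R\cap\bigcap_{k:\,J\subset[a_k,b_k]}S_k.$$
This set contains $\bar x(t^\circ)$ for each endpoint $t^\circ$ of $J$. For $t$ in the closure of $J$ and within $\delta$ of such an endpoint, define
$$C(t):=\bar x(t^\circ)+\frac{|t-t^\circ|}\delta\big(C_J-\bar x(t^\circ)\big).$$
Elsewhere in $J$, put $C(t):=C_J$. Since $2\delta\le\Delta$, this is a tube with $\nu=2R/\delta$. It equals $\{\bar x(t^\circ)\}$ at each checkpoint and lies in $S_k$ during $[a_k,b_k]$. Hence it enforces $\phi$.

*Properties 1 and 2.* In both cases, apply Theorem 2. The projection of $x(t)$ onto $C(t)$ is a continuous signal in the tube, within $12\delta$ of $x(t)$. By (2), $\rho^\phi(x,0)\ge r-\varepsilon$.

*Property 3.* Take a benchmark with $K$ pieces on $[0,T]$. For $|u|\le U$, let $V^*\ge1$ bound $|f+gu|+\bar w$ on $B_R$, and let $L^*\ge1$ be a Lipschitz constant of $f+gu$ there. Consider an interval $\mathcal I$ on which $u^*$ is constant and $x^*$ lies in the tube, and whose length is at most
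$$\min\Big\{\tau_0,\ \frac s{2V^*},\ \frac{2\delta}{L^*s}\Big\}. \tag{15}$$
It is a cell for $\eta=x^*$, with $v_{\mathcal I}$ the value of $f+gu^*$ at any point of $x^*(\mathcal I)$. The number (15) is at least $\sqrt\varepsilon/c$. In case (B), this gives a certificate with
$$E\le K+c(1+T)/\sqrt\varepsilon,\qquad P\le c(1+T). \tag{16}$$
In case (A), we define $\eta$ on three kinds of intervals.

- Within $\delta$ of a checkpoint $t^\circ$, take $\eta=\bar x(t^\circ)$ and $v_{\mathcal I}=0$, with cells of length at most $\min\{\tau_0,\delta/V\}$. At most $c$ such cells are needed.
- On the rest of a component $J$ contained in some $[a_k,b_k]$, the benchmark lies in $C_J$. Take $\eta=x^*$, with cells as in (15).
- On the rest of any other component, $C(t)=B_R$. Take cells of length at most $\min\{\tau_0,s/(2V)\}$, with $\eta(t)=\int_{\inf\mathcal I}^tw$ and $v_{\mathcal I}=0$. These contribute variation at most $2VT$.

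There are at most $2|\mathcal T|$ junctions between these intervals, each with a jump of at most $2R$. So (16) holds again. Finally, $\ell\le2\ln(c/\varepsilon)$ and $1/s\le c/\sqrt\varepsilon$, so (14) gives (4). ∎

**Remark 1.** In case (A), $c$ depends on the task only through $R$, $L_h$, and $\mathcal T$. Even if no benchmark exists, (4) holds there with $K$ replaced by $c(1+T)/\varepsilon$. To see this, let $\eta(t)$ be the value of $\bar x$ at the checkpoint nearest to $t$, and use $v_{\mathcal I}=0$ on cells of length at most $\min\{\tau_0,\delta/V\}$ on which $\eta$ is constant.

**Remark 2.** If the tube is a fixed set of diameter at most $s/2$, one fixed anchor in it suffices, and Lemmas 4 and 5 are not needed. By Lemma 3, no round can then end in the cell in which it began. Hence $N(T)\le\kappa(E\ell+T)$. The first condition in (10) is automatic, so the middle term of (15) can be dropped. A benchmark with $K$ pieces that stays in this set gives $E\le K+cTs/\delta$.

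**Remark 3.** The input of the controller is not limited by $U$. Its bound and the reciprocal of the minimum inter-event time may grow polynomially in $1/\varepsilon$. The general anchor rule uses Fact 3 and a net of size exponential in $n$, and we do not claim that it can be computed efficiently.

## V. Examples

We first compare with the law of [1].

**Example 1.** Let $w$ be constant, $\phi=G_{[0,1]}\mu$, $h(x)=1-|x|^2$, and $0<|x_0|\le\chi/2$. Require robustness $1-\chi^2$. In [1], each inter-event time is at most the radius of a ball contained in the funnel. Here the funnel lies in $B_\chi$, so that law has $N(1)\ge1/\chi$. However, one constant input keeps the state at $x_0$. For small $\chi$, Remark 2 with $C=B_{\chi/2}$, $\delta=\chi/24$, and $s=2\chi$ attains the same robustness with $N(1)=O(\ln(1/\chi))$.

The next three examples limit what any event-triggered law can do. In each, $g=I_n$, $x_0=0$, $0<\varepsilon\le1/100$, and $r=1-\varepsilon$. The predicate $\mu_S$ has the function $1-\operatorname{dist}(x,S)$. Benchmarks are defined as in case (A).

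**Theorem 3.** *For one of the tasks below, consider any event-triggered law that ensures $\rho^\phi(x,0)\ge r-\varepsilon$ whenever $f$ is $1$-Lipschitz, $|f|\le1$, and $|w|\le2$. Its inputs may be arbitrarily large. Then some such $f$ and $w$ give the following.*

1. *For $n=1$, $\phi=G_{[0,1]}\mu_{\{0\}}$, and any given integer $1\le K_0\le1/(4\varepsilon)$:*
$$K(1,1)\le K_0,\qquad N(1)\ge K_0\lfloor\log_4(1/(K_0\varepsilon))\rfloor.$$
2. *For $n=3$, $\phi=G_{[1,2]}\mu_S$, and $S=[0,1]^2\times\{0\}$:*
$$K(2,1)\le2,\qquad N(2)\ge\lfloor1/(80\sqrt\varepsilon)\rfloor.$$
3. *For $n=2$, $\phi=G_{[1,2]}(\mu_S\vee\mu_{S'})$, $S=[1,2]\times\{0\}$, and $S'=\{0\}\times[1,2]$:*
$$K(2,1)\le2,\qquad N(2)\ge\lfloor1/(10\varepsilon)\rfloor.$$

*Proof.* 1) We use a bisection adversary, in the spirit of [12]. Let $f=0$ and $\bar l:=\lfloor\log_4(1/(K_0\varepsilon))\rfloor$. Place $K_0$ consecutive blocks of length $4^{\bar l}\varepsilon$ in $[0,1]$, starting at $0$. Measuring time from the start of a block, put $\sigma_0=0$ and $\sigma_l=4^l\varepsilon$ for $1\le l\le\bar l$. Choose $w$ constant between these times, such that
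$$\int_0^{\sigma_l}w=v_l\sigma_l,\qquad v_0=0,\qquad v_{l+1}=v_l\pm3\cdot4^{-l-1}.$$
On $[\sigma_l,\sigma_{l+1})$ we have $|w|\le|v_l|+4^{-l}\le1$.

Suppose that neither sign causes a triggering in $[\sigma_l,\sigma_{l+1})$. The two runs then use the same input, and their states at $\sigma_{l+1}$ differ by $6\varepsilon$. This contradicts $|x|\le2\varepsilon$. Choosing the signs successively therefore forces $\bar l$ triggerings per block.

On the other hand, $|v_l-v_{\bar l}|\sigma_l\le\varepsilon$. The constant input $-v_{\bar l}$ thus keeps $|x^*|\le\varepsilon$ and returns it to $0$ at the end of the block. After the last block, keep this input and put $w=v_{\bar l}$.

For the other two parts, let $\omega(t):=0$ for $t\le1$ and $\omega(t):=\operatorname{dist}(t-1,2\gamma\mathbb Z)$ afterwards. Suppose that $f=0$, that $|x_k|\le2\varepsilon$ on $[t-\gamma,t+\gamma]$, and that no triggering lies inside this window. The constant input cancels from the second difference of $x_k$, so
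$$\Big|\int_t^{t+\gamma}w_k-\int_{t-\gamma}^tw_k\Big|\le8\varepsilon. \tag{17}$$

2) Let $\gamma=5\sqrt\varepsilon$, $w=(\dot\omega,0,\omega)$, and $N_0:=\lfloor1/(16\gamma)\rfloor$. First run the law with $f=0$. For $k=3$ and $t=1+3\gamma/2+2\gamma i$, $i\ge0$, the left side of (17) is $\gamma^2/2>8\varepsilon$. At least $N_0$ of these windows lie in $[1,2]$, so $t_{N_0}<2$.

Between triggerings, $(x_1-\omega,x_2)$ moves along a line. The points of $[0,1/2]^2$ within $2\gamma$ of a line have area less than $3\gamma$. Since $3\gamma N_0<1/4$, some $p\in[0,1/2]^2$ is farther than $2\gamma$ from the first $N_0$ lines. Thus $|(x_1,x_2)-p|>\gamma$ on $[0,t_{N_0}]$, and slightly beyond. Now replace the drift by
$$f(x):=\big(0,\,0,\,\max\{0,\gamma-|(x_1,x_2)-p|\}\big).$$
The run is unchanged on that interval, so $N(2)\ge N_0$.

A benchmark reaches $(p,0)$ at time $1$ with the constant input $(p,-\int_0^1f_3(tp,0)\,dt)$, and then applies $(0,0,-\gamma)$. Both values have norm at most $1$. For $t\ge1$, its state is $(p_1+\omega,p_2,0)\in S$.

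3) Let $f=0$, $\gamma=5\varepsilon$, and $w=0$ before time $1$. By symmetry, assume that $x(1)$ is within $2\varepsilon$ of $S$. By continuity, the state must remain within $2\varepsilon$ of $S$ during $[1,2]$. Put $w=(0,\dot\omega)$. For $k=2$ and $t$ at a peak of $\omega$, the left side of (17) is $10\varepsilon$. Each full period in $[1,2]$ therefore contains a triggering. A benchmark applies $(0,1)$ until time $1$ and $0$ afterwards, and then stays in $S'$. ∎

The first two tasks satisfy (A), and by Remark 1 the constant $c$ for them does not depend on $\varepsilon$. Take $K_0=\lceil\varepsilon^{-2/3}\rceil$ in part 1. The additive term of (4) is then $o(K_0)$, so the factor $\ln(1/\varepsilon)$ has the optimal order. Part 2 shows that the additive term is optimal in $\varepsilon$ up to logarithms. Part 3 shows that convexity cannot be dropped from (A).

## VI. Conclusion

For fully actuated systems with known input matrix and STL tasks whose always-constraints are bounded and convex, a causal controller competes with the best bounded input chosen in hindsight. For a robustness loss $\varepsilon$, it pays a factor of order $\ln(1/\varepsilon)$ in the number of updates and an additive term of order $\varepsilon^{-1/2}$ up to logarithms. Deterministic laws can avoid neither. An efficient anchor rule, prescribed input bounds, and unknown input matrices are left open.
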